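# Oracle inequalities for the exact mean squared error after covariate selection in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing optimality theory for covariate selection in randomized experiments concerns an approximate mean squared error (MSE) and requires $o(\sqrt n)$ covariates. We study the exact MSE of the estimator reported after selection. For Bernoulli experiments and any finite list of linear unbiased estimators, we construct a selection criterion and an exactly unbiased post-selection estimator. We prove finite sample oracle inequalities for its excess risk, defined as $n^2$ times its MSE in excess of that of the infeasible efficient estimator.

Suppose that, given the covariates, the outcomes are uniformly sub-Gaussian with bounded means and with variances bounded away from zero, and that a computable stability constant is bounded. Then our estimator has at most $1+o(1)$ times the excess risk of the best candidate, provided the logarithm of the number of candidates is negligible relative to that risk. The stability condition covers sufficiently penalized ridge adjustment in any dimension, and trimmed least squares with proportionally many Gaussian covariates. A minimax bound for fixed covariates shows that the condition on the number of candidates is sharp. We also show that plugging the Mallows choice into the cross-fitted estimator can inflate the excess risk by an arbitrarily large factor.

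## 1. Introduction

Regression adjustment is the standard way to use baseline information in a randomized experiment. With a fixed number of covariates, separate regressions in the two arms do not reduce asymptotic precision (Lin, 2013), and Kelley and Wager (2026) compare such adjustments at the second order. With many covariates, least squares adjustment has a non-negligible bias (Lei and Ding, 2021). Leave-one-out fitting removes it (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018; Chiang, Matsushita and Otsu, 2023), and related corrections allow the dimension to be proportional to the sample size (Lu, Yang and Wang, 2023; Zhao et al., 2024). These analyses take the covariates as given.

Less is known about how to choose them. Balzer et al. (2016), Wager et al. (2016) and Van Lancker, Díaz and Vansteelandt (2024) develop data-driven adjustments with a first-order justification. Rothenhäusler (2021) selects among asymptotically linear estimators, with a finite sample bound whose remainder vanishes as the dimension of the target grows. The closest work is by Matsushita and Otsu (hereafter MO). They derive an approximation $S^{\rm cf}(p)$ to the part of the MSE of the cross-fitted estimator that depends on the covariate set $p$. Their Theorem 2 states that a Mallows type choice $\hat p$ satisfies $S^{\rm cf}(\hat p)/\min_pS^{\rm cf}(p)\to1$ in probability, in the tradition of Li (1987) and Donald and Newey (2001).

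That result leaves two questions. First, its rate condition forces the number of covariates to be $o(\sqrt n)$, so it does not cover larger models. Second, $S^{\rm cf}(p)$ describes an estimator whose covariates are fixed in advance. Evaluating it at $\hat p$ does not give the MSE of the estimator that is actually reported.

This paper answers both questions. We replace the approximation by an exact formula and estimate differences in MSE without bias. We then select on each of several small folds, adjust on the remaining units, and average. Our main result, Theorem 2, bounds the exact excess MSE of this estimator by that of the best full-sample candidate, with a leading constant that tends to one under the conditions of Corollary 1. The dimension is restricted only through a stability constant. For sub-Gaussian outcomes the candidates may be exponentially many and non-nested. Theorem 3 shows that the plug-in estimator of MO lacks this property, even with two candidates. Theorem 4 shows that, with fixed covariates, no estimator achieves it under a weaker bound on the number of candidates.

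One of our conditions is stronger than its counterpart in MO. We bound conditional moments of the outcomes rather than of the errors, so the size of the regression function enters our bounds. This dependence is explicit, and the size may grow with $n$.

Several ingredients are classical. Estimating a randomization variance as a quadratic form goes back to Horvitz and Thompson (1952); see Middleton (2018) for regression adjustment. Our treatment of the criterion follows the theory of linear smoothers (Shibata, 1981; Li, 1987; Kneip, 1994; Bellec, 2018). Selecting on a separate part of the sample goes back at least to Cox (1975). What is new here is the combination that controls the exact post-selection MSE, including the dependence between folds, which in general need not be negligible (Fava, 2026).

Section 2 describes the setup. Section 3 gives the selection method and its optimality, and Section 4 gives the two negative results. All proofs are in the Appendix.

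## 2. Setup and estimators

Unit $i=1,\dots,n$ has covariates $X_i$, potential outcomes $Y_i(1),Y_i(0)$, assignment $T_i\in\{0,1\}$ and observed outcome $Y_i=Y_i(T_i)$. The assignment probability $\pi\in(0,1)$ is fixed and known. Put $\pi_1=\pi$, $\pi_0=1-\pi$, $\pi_\wedge=\min(\pi_0,\pi_1)$ and
$$U_i=\frac{T_i-\pi}{\pi(1-\pi)}.$$

The symbols $\mathbb E$ and $\mathbb P$ are conditional on $X=(X_1,\dots,X_n)$, while $\bar{\mathbb E}$ also averages over $X$. Let $g_{it}$ and $\sigma_{it}^2$ be the conditional mean and variance of $Y_i(t)$. With iid units, the target is $\tau=\bar{\mathbb E}[Y_i(1)-Y_i(0)]$. With fixed covariates, it is $\tau=n^{-1}\sum_i(g_{i1}-g_{i0})$. Theorems 1 and 2 apply to both.

Our reference point is the infeasible estimator
$$\hat\tau^\circ=\frac1n\sum_{i=1}^n\phi_i,\qquad \phi_i=U_i\{Y_i-(1-\pi)g_{i1}-\pi g_{i0}\}.$$
With iid units, $V=n\bar{\mathbb E}(\hat\tau^\circ-\tau)^2$ is the efficiency bound of Hahn (1998). The *excess risk* of an estimator $\tilde\tau$ is
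$$R(\tilde\tau)=n^2\{\mathbb E(\tilde\tau-\tau)^2-\mathbb E(\hat\tau^\circ-\tau)^2\}.$$

The researcher has $M\ge2$ candidates
$$\hat\tau(p)=\frac1n\sum_{i=1}^n\{U_i-a_{pi}(T)\}Y_i,\qquad \mathbb E[a_{pi}(T)\mid T_i]=0,\tag{1}$$
where the $a_{pi}$ are known functions of $T=(T_1,\dots,T_n)$ and $X$. Every estimator that is linear in the observed outcomes and unbiased for all potential outcomes has this form. Write $R_p=R(\hat\tau(p))$ and $R_*=\min_pR_p$, which we take to be positive. Thus $R_p/n$ is the exact counterpart of $S^{\rm cf}(p)$.

The leading example is the cross-fitted estimator. Let $Z_i\in\mathbb R^{k_p}$ contain an intercept and the covariates of candidate $p$, and let $Z$ have rows $Z_i'$. Fix $\kappa\in(0,1)$ and a penalty matrix $\Lambda\succeq0$, which may depend on $p$ and $X$, with $\Lambda+Z'Z$ nonsingular. For a set $B$ of units, let $G(B)=\Lambda+\sum_{j\in B}Z_jZ_j'$. Call $B$ *regular* if $G(B)\succeq\kappa(\Lambda+Z'Z)$, and put
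$$\hat\beta(B)=G(B)^{-1}\sum_{j\in B}Z_jY_j\ \text{ if $B$ is regular},\qquad \hat\beta(B)=0\ \text{ otherwise}.$$
With $B_t=\{j:T_j=t\}$, the estimator is
$$\hat\tau^{\rm cf}(p)=\frac1n\sum_{i=1}^nU_i\{Y_i-(1-\pi)Z_i'\hat\beta(B_1\setminus i)-\pi Z_i'\hat\beta(B_0\setminus i)\}.\tag{2}$$
It has the form (1), because the predictions for unit $i$ use neither $T_i$ nor $Y_i$.

For $\Lambda=0$, this is the estimator of MO with nearly singular fits trimmed. An exact MSE requires some such convention, since an arm is too small for least squares with positive probability. Let $q_p=\max_t\mathbb P(B_t\text{ is not regular})$.

## 3. Optimal covariate selection

We use the following conditions. The constants $\sigma$ and $b$ may depend on $n$ and $X$.

**Assumption.**

1. Given $X$, the pairs $(Y_i(1),Y_i(0))$ are independent, and $\sigma_{it}^2\ge\sigma^2>0$ for all $i,t$. The $T_i$ are iid Bernoulli($\pi$), independent of the covariates and potential outcomes.
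2. Either **(a)** $\mathbb E\exp\{Y_i(t)^2/b^2\}\le2$ for all $i,t$, or **(b)** $\mathbb E[Y_i(t)^8]\le b^8$ for all $i,t$.

No working model has to be correct, and the errors may be heteroskedastic. To estimate the mean $\mu_1$ of $Y_i(1)$ instead of $\tau$, replace $Y_i(0)$ by zero and use weights $a_{pi}$ that vanish when $T_i=0$. The variance bound is then needed only for $t=1$.

Define linear maps from $\mathbb R^{2n}$ to the space of functions of $T$, with norm $\|f\|^2=\mathbb E[f(T)^2]$, by
$$Lv=\sum_iU_i\{(1-\pi)v_{i1}+\pi v_{i0}\},\qquad F_pv=\sum_ia_{pi}(T)\,v_{iT_i}.$$
Using operator norms, put
$$K=\max\{\|L\|^2,\max_p\|F_p\|^2\},\qquad \alpha_{p,it}=\mathbb E[a_{pi}^2\,1\{T_i=t\}],\qquad d_p=\sum_{i,t}\alpha_{p,it}.$$
The stability constant $K$ and the effective dimension $d_p$ are determined by the covariates and the design. The norm $\|L\|$ depends only on $\pi$. Below, $C$ denotes positive constants that depend only on $\pi$.

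**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Every candidate (1) satisfies*
$$R_p=\|(L-F_p)g\|^2+\sum_{i,t}\alpha_{p,it}\sigma_{it}^2.\tag{3}$$

*(ii) The cross-fitted estimator (2) satisfies*
$$\|F_p\|^2\le C\kappa^{-2}(1+nq_p),\qquad d_p\le C\kappa^{-2}(1+nq_p)k_p.$$

*(iii) We have $nq_p\le1$ in each of the following cases.*

- *(A) $\Lambda\succeq\kappa(1-\kappa)^{-1}Z'Z$, for any covariates and any $k_p$.*
- *(B) $\Lambda=0$, $\kappa\le\pi_\wedge/2$, and $\max_iZ_i'(Z'Z)^{-1}Z_i\le\pi_\wedge/(16\log n)$.*
- *(C) $\Lambda=0$, and the $X_i$ are iid Gaussian with nonsingular covariance. The covariate sets are nonrandom, $\log M=o(n)$, and $k_p\le(1-\varepsilon)\pi_\wedge n$ for a fixed $\varepsilon>0$. The constant $\kappa$ is sufficiently small, depending on $\varepsilon$ and $\pi$. In this case the bound holds for all $p$ simultaneously with probability tending to one.*

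Formula (3) has no remainder. Parts (ii) and (iii) show that $K$ stays bounded well beyond $k_p=o(\sqrt n)$. With balanced leverages, case (B) allows $k_p$ of order $n/\log n$. Case (C) allows $k_p$ proportional to $n$, and case (A) allows $k_p>n$.

We next estimate (3), up to a term that is free of $p$. Let $A_p$ be the known symmetric matrix defined by
$$v'A_pv=\|(L-F_p)v\|^2-\|Lv\|^2-\sum_{i,t}\alpha_{p,it}v_{it}^2.$$
As verified in the Appendix, its within-unit $2\times2$ blocks vanish. In particular, the unobservable products $Y_i(1)Y_i(0)$ play no role.

Suppose a set $I$ includes each unit independently with probability $\delta$. Our criterion is
$$\hat C_I(p)=\xi'A_p\xi+\sum_{i,t}\alpha_{p,it}\xi_{it}Y_i,\qquad \xi_{it}=\frac{1\{i\in I,\,T_i=t\}\,Y_i}{\delta\pi_t}.\tag{4}$$
Its mean is exactly $R_p-\|Lg\|^2$, and it needs no preliminary estimate of the error variances. Let $\hat p$ minimize (4) on the full sample ($\delta=1$). Ties are always broken by the smallest index.

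The post-selection estimator, for an integer $J\ge2$, is built in three steps.

1. Assign the units uniformly to folds $I_1,\dots,I_J$, independently of each other and of the data.
2. For each $\ell$, let $\hat p_\ell$ minimize $\hat C_{I_\ell}$, with $\delta=1/J$.
3. Let $\bar a_{\ell i}$ be $\mathbb E[a_{pi}(T)\mid T_j,\ j\notin I_\ell]$, computed for fixed $p$ and $I_\ell$ and then evaluated at $p=\hat p_\ell$. Report
$$\hat\tau_J=\frac1n\sum_{i=1}^n\Big\{U_i-\frac{J}{(J-1)^2}\sum_{\ell:\,i\notin I_\ell}\bar a_{\ell i}\Big\}Y_i.\tag{5}$$

Thus each adjustment discards the outcomes of the fold that selected it and integrates out that fold's assignments. The matrices $A_p$ and the weights $\bar a_{\ell i}$ are averages over the known distribution of $T$. We treat them as computed exactly, and do not analyze the error from simulating them.

The size of the candidate list is measured by a number $\eta>0$, defined by
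$$\sum_pe^{-\eta R_p}=1\ \text{ under Assumption 2(a)},\qquad \eta^4=\frac1{R_*}\sum_pR_p^{-3}\ \text{ under Assumption 2(b)}.$$
Put $\rho=b^2/\sigma^2\ge1$ and $\theta=K\rho b^2\eta$. Our main result is the following.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every $n$, every list of candidates (1) and every $J\ge2$, the following hold.*

*(i) If $C\theta\le1$, then $\mathbb E[R_{\hat p}]\le(1+C\sqrt\theta)R_*$.*

*(ii) The estimator $\hat\tau_J$ is unbiased: $\mathbb E\hat\tau_J=n^{-1}\sum_i(g_{i1}-g_{i0})$. If $CJ^4\theta\le1$, then*
$$R(\hat\tau_J)\le\Big(1+\frac{C\rho}J+CJ^2\sqrt\theta\Big)R_*.$$

*(iii) Under Assumption 2(a), with no restriction on $\theta$,*
$$R(\hat\tau_J)\le\Big(1+\frac{C\rho}J\Big)\big(R_*+CJ^5K\rho b^2\log M\big).$$

Part (i) is a finite sample version of the optimality property in MO, with the exact risk in place of its approximation. Parts (ii) and (iii) bound the MSE of the reported estimator, including all effects of selection.

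With iid units and nonrandom $b$ and $\sigma$, averaging (iii) over $X$ gives
$$n\bar{\mathbb E}(\hat\tau_J-\tau)^2-V\le\Big(1+\frac{C\rho}J\Big)\Big[\min_p\{n\bar{\mathbb E}(\hat\tau(p)-\tau)^2-V\}+CJ^5\rho b^2\,\bar{\mathbb E}[K]\frac{\log M}n\Big].\tag{6}$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and $K$, $b$ and $1/\sigma$ are $O_p(1)$. Suppose that $\log M/R_*\to0$ in probability in case (a), or that $\sum_pR_p^{-2}\to0$ in probability in case (b). Then $R_{\hat p}/R_*\to1$ in probability. If $J\to\infty$ slowly enough that $J^4\eta\to0$ in probability, then*
$$R(\hat\tau_J)\le\{1+o_p(1)\}\min_pR_p.$$

The condition in case (b) is that of Li (1987) for eighth moments, whose theorem the proof in MO invokes. When $R_*=o(n)$, the corollary is a second-order statement: $\hat\tau_J$ attains the efficiency bound, and its next term is asymptotically no larger than that of any candidate. When $R_*$ is of order $n$, case (a) permits $e^{o(n)}$ candidates.

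For a fixed $J$, the ratio is at most $1+C\rho/J+o_p(1)$. We do not claim that the powers of $J$ in Theorem 2 are the best possible.

## 4. Limits of covariate selection

We first show that the estimator in MO does not have the property in Corollary 1. Following MO, consider $\mu_1$ with iid units. Let $\hat\mu_1^{\rm cf}(p)$ be the corresponding version of (2), with $\Lambda=0$ and $\kappa=\pi_\wedge/2$, and let $V$ be the corresponding efficiency bound. Let $\hat p^{\rm M}$ minimize either Mallows criterion of MO (their equations (8) and (9)). Each is the mean squared residual in the treated arm plus a penalty, which is $O_p(1/n)$ in fixed dimension.

**Theorem 3.** *There is a constant $C_0$, depending only on $\pi$, with the following property. For every $H_0>0$ there is a sequence of iid designs with two non-nested candidates, uniformly bounded outcomes and homoskedastic errors, satisfying Assumptions 1 and 2 of MO, such that*
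$$\limsup_n\max_{p=1,2}\{n\bar{\mathbb E}(\hat\mu_1^{\rm cf}(p)-\mu_1)^2-V\}\le C_0,$$
$$\liminf_n\{n\bar{\mathbb E}(\hat\mu_1^{\rm cf}(\hat p^{\rm M})-\mu_1)^2-V\}\ge H_0.$$
*In the same designs, the estimator (5) of $\mu_1$ satisfies the first bound if $J\to\infty$ and $J^5=o(n)$.*

This does not contradict Theorem 2 of MO, which concerns $S^{\rm cf}(\hat p^{\rm M})$. Near a tie, the choice is correlated with the estimation error, so the selected estimator can be worse than both candidates. Effects of this type are familiar from Leeb and Pötscher (2005).

The second result concerns the number of candidates. It applies to all estimators, including biased and randomized ones.

**Theorem 4.** *Let $r_n\to\infty$ with $r_n=o(n)$, fix $\omega\in(0,1]$, and let $M=\lceil e^{\omega r_n}\rceil$. For large $n$ there are fixed covariates, $M$ least squares candidates (2), and a class $\mathcal P_n$ of distributions with the following properties. Each member satisfies Assumptions 1 and 2(a), with $\sigma=1$, $b\le C$, $K\le C$ and $r_n/C\le R_*\le Cr_n$. Moreover,*
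$$\liminf_n\ \inf_{\tilde\tau}\ \sup_{\mathcal P_n}\frac{R(\tilde\tau)}{R_*}\ge1+\frac\omega{32}.$$

Since $\omega$ is arbitrary, the condition $\log M=o(R_*)$ in Corollary 1 cannot be replaced by $\log M\le cR_*$ for any $c>0$, whatever estimator is used.

## Appendix A. Mathematical appendix

**Notation.** An asterisk denotes an adjoint, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $c$ denotes small positive constants. Let $e_i=Y_i-g_{iT_i}$ and $\varpi=\mathbb EU_i^2=1/\{\pi(1-\pi)\}$. Then
$$\phi_i=g_{i1}-g_{i0}+U_ie_i.$$
Let $y=(Y_i(t))_{i,t}\in\mathbb R^{2n}$. We drop the index $p$ when it is clear.

The first lemma is a standard bound for quadratic forms. Part (a) adapts the proof of the Hanson–Wright inequality in Rudelson and Vershynin (2013) to independent pairs.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_n\in\mathbb R^2$ be independent and centered. Let $A$ be a $2n\times2n$ matrix with zero within-unit blocks. Put $N=v'\zeta+\zeta'A\zeta$ and $w^2=s^2\|v\|^2+s^4\|A\|_F^2$.*

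*(a) If $\mathbb Ee^{u'\zeta_i}\le e^{s^2\|u\|^2/2}$ for all $u$ and $i$, then $\mathbb Ee^{\lambda N}\le e^{C\lambda^2w^2}$ for $|\lambda|\le c/(s^2\|A\|)$.*

*(b) If $\mathbb E\|\zeta_i\|^8\le s^8$ for all $i$, then $\mathbb EN^8\le Cw^8$.*

*Proof.* (a) By the Cauchy–Schwarz inequality the two terms may be treated separately, and the linear term is immediate. Let $D$ be a uniformly random set of units, and let $A_D$ have the rows in $D$ and the columns outside $D$. Then $\zeta'A\zeta$ is the average over $D$ of $4\zeta_D'A_D\zeta_{D^c}$. For fixed $D$ and an independent standard normal vector $\gamma$,
$$\mathbb Ee^{\lambda\zeta_D'A_D\zeta_{D^c}}\le\mathbb Ee^{\lambda s\gamma'A_D\zeta_{D^c}}\le\mathbb Ee^{\lambda^2s^4\|A_D'\gamma\|^2/2}\le e^{\lambda^2s^4\|A\|_F^2},$$
provided $\lambda^2s^4\|A\|^2\le1/2$. Jensen's inequality over $D$ completes the proof.

(b) Write $N=\sum_i\zeta_i'\{v_i+\sum_{j<i}(A_{ij}+A_{ji}')\zeta_j\}$. The Burkholder and Minkowski inequalities give $\|\sum_i m_i\|_{L^8}^2\le C\sum_i\|m_i\|_{L^8}^2$ for martingale differences $m_i$. Apply this to the outer sum and then to each coordinate of the inner sum. ∎

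Say that $N$ is *$(\Gamma,R)$-controlled* if, according to the case of Assumption 2,
$$\text{(a) }\ \mathbb Ee^{\lambda N}\le e^{\lambda^2\Gamma R}\ \text{ for }0\le\lambda\le1/\Gamma,\qquad\text{(b) }\ \mathbb E[N_+^8]\le(\Gamma R)^4.$$
A sum of two such variables is $(4\Gamma,R)$-controlled. If the inequality in (a) holds for all $\lambda\ge0$, then Chernoff's bound shows that $N$ is $(C\Gamma,R)$-controlled in both senses.

**Lemma 2.** *Let $N_p$ be $(\Gamma,R_p)$-controlled for each $p$, and let $\tilde p$ be any random index. If $\varepsilon=2\sqrt{\Gamma\eta}\le1$, then*
$$\mathbb EN_{\tilde p}\le\varepsilon\,\mathbb ER_{\tilde p}.$$
*In case (a), for every $\varepsilon\in(0,1]$ we also have*
$$\mathbb EN_{\tilde p}\le\varepsilon\,\mathbb ER_{\tilde p}+\Gamma\varepsilon^{-1}\log M.$$

*Proof.* In case (a), Jensen's inequality gives
$$\exp\{\lambda\mathbb E(N_{\tilde p}-\varepsilon R_{\tilde p})\}\le\sum_p\exp\{(\lambda^2\Gamma-\lambda\varepsilon)R_p\}.$$
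For the first claim take $\lambda=\sqrt{\eta/\Gamma}$, which makes the sum equal to one. For the second take $\lambda=\varepsilon/\Gamma$, which makes it equal to $M$.

In case (b), put $x=\sqrt{\Gamma\eta}$. Since $N_p-xR_p\le (N_p)_+^8/(xR_p)^7$,
$$\mathbb E(N_{\tilde p}-xR_{\tilde p})\le\Gamma^4x^{-7}\sum_pR_p^{-3}=xR_*\le x\,\mathbb ER_{\tilde p}.\qquad∎$$

### A.1. Proof of Theorem 1

#### A.1.1. Proof of (i)

We have $n\hat\tau(p)=\sum_i\phi_i+\Delta$, where
$$\Delta=(L-F)g-\sum_ia_ie_i.$$
By (1), $\mathbb E\Delta=0$. Given $T$, the $e_i$ are independent and centered, so
$$\mathbb E[\phi_i\Delta]=-\mathbb E[U_i\sigma_{iT_i}^2a_i]=0,\tag{7}$$
again by (1). Hence $R_p=\mathbb E\Delta^2$, which equals (3).

#### A.1.2. Proof of (ii)

Change coordinates so that $\Lambda+Z'Z=I$. The predictions are unchanged, $\sum_iZ_iZ_i'\preceq I$, and $B$ is regular if and only if $G(B)\succeq\kappa I$.

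It suffices to treat vectors supported on one arm $t$, which we identify with $v\in\mathbb R^n$. Let $\beta(B)=H(B)v$ be the coefficient $\hat\beta(B)$ computed from outcomes $v$. Then
$$Fv=(1-\pi_t)\sum_iU_if_i,\qquad f_i=Z_i'\beta(B_t\setminus i).$$
For regular $B$ we have $H(B)H(B)'\preceq G(B)^{-1}$, and otherwise $H(B)=0$. Thus, for every $B$,
$$\|H(B)\|^2\le1/\kappa,\qquad\|H(B)\|_F^2\le k/\kappa.\tag{8}$$

Let $\partial_jf=f|_{T_j=1}-f|_{T_j=0}$, which is the average of $U_jf$ over $T_j$. Since $f_i$ does not depend on $T_i$, we have the usual variance identity for leave-one-out sums,
$$\Big\|\sum_iU_if_i\Big\|^2=\varpi\sum_i\mathbb Ef_i^2+\sum_{i\ne j}\mathbb E[\partial_jf_i\,\partial_if_j].$$
The last sum is at most $\sum_{i\ne j}\mathbb E(\partial_jf_i)^2$.

By independence, we may insert $1\{i\notin B_t\}/(1-\pi_t)$ into $\mathbb Ef_i^2$. Likewise, we may insert $1\{i,j\notin B_t\}/(1-\pi_t)^2$ into $\mathbb E(\partial_jf_i)^2$. Summing over $i$ gives
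$$\|Fv\|^2\le C\,\mathbb E\big[\|\beta(B_t)\|^2+Q(v)\big],\qquad Q(v)=\sum_{j\notin B_t}\|\beta(B_t\cup j)-\beta(B_t)\|^2.\tag{9}$$

If $B_t$ is regular, so is $B_t\cup j$, and
$$\beta(B_t\cup j)-\beta(B_t)=w_j\{v_j-Z_j'\beta(B_t)\},\qquad w_j=G(B_t\cup j)^{-1}Z_j.$$
Here $\|w_j\|^2\le\min(\kappa^{-1},\kappa^{-2}\|Z_j\|^2)$. Therefore
$$Q(v)\le2\sum_{j\notin B_t}\|w_j\|^2v_j^2+2\kappa^{-1}\|\beta(B_t)\|^2.$$
By (8), this is at most $4\kappa^{-2}\|v\|^2$, and its sum over the coordinate vectors $v$ is at most $4\kappa^{-2}k$.

If $B_t$ is not regular, then $\beta(B_t)=0$, and (8) bounds these two quantities by $n\|v\|^2/\kappa$ and $nk/\kappa$. Since $d=\|F\|_F^2$, both claims follow from (9).

We record one more bound for later use. Suppose $\Lambda=0$ and $v_{it}=Z_i'\gamma_t$ for some $\gamma_0,\gamma_1$. Then
$$(L-F)v=\sum_{i,t}U_i(1-\pi_t)v_{it}\,1\{B_t\setminus i\text{ is not regular}\}.$$
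Each of these events is independent of $T_i$, so it has probability at most $q/(1-\pi_t)$. The triangle inequality gives
$$\|(L-F)v\|^2\le Cnq\|v\|^2.\tag{10}$$

#### A.1.3. Proof of (iii)

In case (A) every set is regular.

For (B) we use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $h$, with total mean $\mu I$, has smallest eigenvalue at most $\mu/2$ with probability at most $ke^{-\mu/(8h)}$. Taking $\mu=\pi_t$ gives $q\le k/n^2\le1/n$.

For (C), regularity is invariant under invertible linear changes of $Z_i$, so we may take the covariates to be standard normal. Let $B$ have $m$ units, and let $\gamma\sim N(0,I_m)$ be independent of $X$. By rotation invariance, the singular values of $[1,X_B]$ have the same law as those of
$$[\gamma,X_B]\,\mathrm{diag}(\sqrt m/\|\gamma\|,1,\dots,1).$$
For $m\ge k$, the singular values of a standard Gaussian $m\times k$ matrix lie within $\sqrt k+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this to $\gamma$ and to $[\gamma,X_B]$, both for the full sample and for $B=B_t$, with $x$ a small multiple of $\sqrt n$.

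We have $|B_t|\ge(1-\varepsilon/2)\pi_\wedge n$ outside an event of exponentially small probability. Outside another such event, therefore, $G(B_t)\succeq cnI$ and $Z'Z\preceq CnI$, where $c$ depends on $\varepsilon$ and $\pi$. For $\kappa\le c/C$, it follows that $\bar{\mathbb E}q_p$ is exponentially small, uniformly in $p$. Markov's inequality and a union bound finish the proof. ∎

### A.2. Proof of Theorem 2

#### A.2.1. The criterion and proof of (i)

Take any $\delta\in(0,1]$, and let $\Gamma=C\delta^{-4}K\rho b^2$ with $C$ sufficiently large. We have
$$A=F^*F-\mathrm{diag}(\alpha)-L^*F-F^*L.$$
The within-unit blocks of $L^*F$ vanish, because $\mathbb E[U_i1\{T_i=t\}a_i]=0$ by (1). Those of $F^*F$ equal $\mathrm{diag}(\alpha_{i1},\alpha_{i0})$. Hence those of $A$ vanish. By the definition of $K$ and by (3),
$$\|A\|\le4K,\qquad\|A\|_F^2\le CKd,\qquad\sum_{i,t}\alpha_{it}^2\le Kd,\qquad d\le R_p/\sigma^2.\tag{11}$$

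Write $\xi=g+\zeta$, so that the pairs $\zeta_i$ are independent and centered. Let $W=\sum_iW_i$, where $W_i=\sum_t\alpha_{it}\xi_{it}Y_i\ge0$. Then $\mathbb EW=\sum_{i,t}\alpha_{it}(g_{it}^2+\sigma_{it}^2)$, and so
$$g'Ag+\mathbb EW=R_p-\|Lg\|^2.$$
Also $Ag=v-L^*Lg$, where $v=(L-F)^*(L-F)g-\mathrm{diag}(\alpha)g$. Consequently
$$\hat C_I(p)=R_p-N_p-\|Lg\|^2-2\zeta'L^*Lg,\tag{12}$$
where
$$N_p=-2v'\zeta-\zeta'A\zeta-(W-\mathbb EW).$$
The last two terms of (12) do not depend on $p$.

We claim that $N_p$ is $(\Gamma,R_p)$-controlled. Since $|g_{it}|\le b$, (3) and (11) give
$$\|v\|^2\le8KR_p+2b^2Kd\le10K\rho R_p.$$
Moreover, $\|\xi_i\|\le(|Y_i(1)|+|Y_i(0)|)/(\delta\pi_\wedge)$. So the relevant part of Lemma 1 applies to the first two terms of $N_p$, with $s=Cb/\delta$. By (11), both $w^2/R_p$ and $s^2\|A\|$ are at most $C\delta^{-4}K\rho b^2$.

For the third term, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives, for all $\lambda\ge0$,
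$$\log\mathbb Ee^{-\lambda(W-\mathbb EW)}\le\frac{\lambda^2}2\sum_i\mathbb EW_i^2\le C\lambda^2\delta^{-1}b^4Kd.$$
With (11), this proves the claim.

Let $\tilde p$ minimize $\hat C_I$, and let $p_*$ minimize $R_p$. By (12), $R_{\tilde p}-N_{\tilde p}\le R_*-N_{p_*}$. Also $\mathbb EN_{p_*}=0$. Lemma 2 therefore yields
$$(1-\varepsilon)\,\mathbb ER_{\tilde p}\le R_*+z\tag{13}$$
for either of the following choices:

- $\varepsilon=2\sqrt{\Gamma\eta}$ and $z=0$, provided $\varepsilon\le1/2$;
- in case (a), any $\varepsilon\in(0,1/2]$ and $z=\Gamma\varepsilon^{-1}\log M$.

The first choice with $\delta=1$ proves (i).

#### A.2.2. Proof of (ii) and (iii)

Let $\delta=1/J$. For fold $\ell$, let $P_\ell$ be the operator that averages over $(T_i)_{i\in I_\ell}$. Define
$$\tilde y_{it}=\frac{1\{i\notin I_\ell\}\,Y_i(t)}{1-\delta},\qquad \Delta_\ell=\frac1{1-\delta}\,P_\ell(Lg-F_p\tilde y)\Big|_{p=\hat p_\ell}.$$
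The operator $P_\ell$ deletes from $Lg$ the terms with $i\in I_\ell$. Each unit lies outside exactly $J-1$ folds, so $\sum_\ell P_\ell Lg=(J-1)Lg$. Since $\sum_iU_iY_i=\sum_i\phi_i+Lg$, definition (5) gives the exact identity
$$n\hat\tau_J=\sum_i\phi_i+\frac1J\sum_\ell\Delta_\ell.\tag{14}$$

*Orthogonality.* Let $\mathcal G_\ell$ be generated by the folds and by the assignments and potential outcomes of the units in $I_\ell$. Given $\mathcal G_\ell$, the index $\hat p_\ell$ is fixed. The variable $\Delta_\ell$ is then a function of the other units only, and their distribution is unchanged. Hence $\mathbb E[\Delta_\ell\mid\mathcal G_\ell]=0$, which proves unbiasedness.

For $i\in I_\ell$, the variable $\phi_i$ is $\mathcal G_\ell$-measurable, so $\mathbb E[\phi_i\Delta_\ell\mid\mathcal G_\ell]=0$. For $i\notin I_\ell$, the calculation in (7) gives
$$\mathbb E[\phi_i\Delta_\ell\mid\mathcal G_\ell]=-(1-\delta)^{-2}\,\mathbb E[U_i\sigma_{iT_i}^2\bar a_{\ell i}\mid\mathcal G_\ell]=0,$$
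because $\mathbb E[\bar a_{\ell i}\mid T_i,\mathcal G_\ell]=0$. By (14), convexity and the symmetry of the folds,
$$R(\hat\tau_J)=\mathbb E\Big(\frac1J\sum_\ell\Delta_\ell\Big)^2\le\mathbb E\Delta_1^2.\tag{15}$$

*Second moment.* Write $\mathbb E[\tilde y\mid\mathcal G_1]=g+\tilde\zeta$, where
$$\tilde\zeta_{it}=g_{it}\,\frac{\delta-1\{i\in I_1\}}{1-\delta}.$$
The pairs $\tilde\zeta_i$ are independent and centered. They satisfy $|\tilde\zeta_{it}|\le b$ and $\mathbb E\tilde\zeta_{it}^2\le2\delta b^2$. Since $P_1$ is a contraction, with $p=\hat p_1$ we have
$$(1-\delta)^2\,\mathbb E[\Delta_1^2\mid\mathcal G_1]\le\|(L-F_p)g-F_p\tilde\zeta\|^2+(1-\delta)^{-2}\sum_{i,t}\alpha_{p,it}\sigma_{it}^2.\tag{16}$$

For each fixed $p$, the squared norm in (16) equals
$$\|(L-F)g\|^2+\sum_{i,t}\alpha_{it}\mathbb E\tilde\zeta_{it}^2+\tilde N_p,$$
where
$$\tilde N_p=-2\tilde\zeta'F^*(L-F)g+\tilde\zeta'\{F^*F-\mathrm{diag}(\alpha)\}\tilde\zeta+\sum_{i,t}\alpha_{it}(\tilde\zeta_{it}^2-\mathbb E\tilde\zeta_{it}^2).$$
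We have $\|F^*(L-F)g\|^2\le KR_p$. The matrix in braces has zero within-unit blocks, operator norm at most $2K$, and squared Frobenius norm at most $Kd$. Apply Lemma 1 with $s=Cb$ to the first two terms, and Hoeffding's lemma across units to the third. With (11), this shows that $\tilde N_p$ is $(\Gamma,R_p)$-controlled.

Next, $(1-\delta)^{-2}\le1+6\delta$ and $\sum_{i,t}\alpha_{it}\mathbb E\tilde\zeta_{it}^2\le2\delta\rho R_p$. By (3), the right side of (16) is therefore at most $(1+8\rho\delta)R_p+\tilde N_p$. For either choice of $(\varepsilon,z)$ in (13), Lemma 2 and (15) give
$$R(\hat\tau_J)\le(1+6\delta)\Big\{(1+8\rho\delta+\varepsilon)\frac{R_*+z}{1-\varepsilon}+z\Big\}.$$
The first choice has $\varepsilon=CJ^2\sqrt\theta$ and proves (ii). The second choice with $\varepsilon=1/J$ proves (iii). ∎

### A.3. Proof of Corollary 1

In case (a), $\eta\le\log M/R_*$. In case (b), $\eta^4\le(\sum_pR_p^{-2})^2$. Hence $\eta$ and $\theta$ tend to zero in probability. The first claim follows from Theorem 2(i) and Markov's inequality applied to $R_{\hat p}/R_*-1\ge0$. The second follows from Theorem 2(ii). ∎

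### A.4. Proof of Theorem 3

In this proof $X_1,X_2,X_3$ denote the covariates of a generic unit. Let $X_1,X_2$ be iid from a fixed three-point distribution with mean zero, variance one and third moment $\gamma>0$. Put $X_3=X_1^2-\gamma X_1-1$. The three covariates are centered and uncorrelated, and
$$\nu=\bar{\mathbb E}X_3^2=\bar{\mathbb E}[X_3X_1^2]>0.$$
With an independent random sign $e$ and constants $h,H>0$ to be chosen, set
$$Y(1)=X_1+(1-h/\sqrt n)X_2+HX_3+e.$$
The outcome $Y(0)$ plays no role and can be another independent sign. Candidate 1 uses $(X_1,X_3)$ and candidate 2 uses $(X_2,X_3)$. Their approximation errors are $r_1=(1-h/\sqrt n)X_2$ and $r_2=X_1$.

*Fixed candidates.* By Hoeffding's inequality, $\bar{\mathbb E}q_p$ is exponentially small. Split $g$ into its linear part and $r_p$. Then (3), (10) and Theorem 1(ii) give $\limsup_n\bar{\mathbb E}R_p/n\le C_0$, where $C_0$ does not depend on $h$ or $H$. They also give $\bar{\mathbb E}K\le C$ for large $n$, so (6) proves the claim about the estimator (5).

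*The plug-in estimator.* Let $\psi=Te/\pi+Y(1)-e$, whose variance is $V$, and note that $\mu_1=0$. Each least squares coefficient is within $O_p(n^{-1/2})$ of its population value, and deleting one unit changes it by $O_p(1/n)$ uniformly. Hence
$$\sqrt n\,\hat\mu_1^{\rm cf}(p)=n^{-1/2}\sum_i\{\psi_i+(T_i/\pi-1)r_{pi}\}+o_p(1).$$
Either Mallows criterion $\hat S$ satisfies
$$\pi\sqrt n\{\hat S(1)-\hat S(2)\}=n^{-1/2}\sum_iT_i\{(r_{1i}+e_i)^2-(r_{2i}+e_i)^2\}+o_p(1).$$
These three quantities converge jointly in law to $(G_1,G_2,G-2\pi h)$, where $(G_1,G_2,G)$ is centered Gaussian.

The variance $s^2>0$ of $G$ is that of $T\{(X_2+e)^2-(X_1+e)^2\}$, and is free of $h$ and $H$. With $V_\infty=\lim V$, direct calculation gives $\mathrm{Var}(G_p)=V_\infty+(1-\pi)/\pi$ and
$$\mathrm{Cov}(G_1,G)=-\pi H\nu+(1-\pi)\gamma,\qquad\mathrm{Cov}(G_2,G)=-\pi H\nu-(1-\pi)\gamma.$$

Take $h=s/(2\pi)$. Then $\sqrt n\,\hat\mu_1^{\rm cf}(\hat p^{\rm M})$ converges in law to
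$$G_1\,1\{G<s\}+G_2\,1\{G\ge s\}.$$
Regress $G_p$ on $G$, and use $\int_1^\infty(x^2-1)\varphi(x)\,dx=\varphi(1)$ for the standard normal density $\varphi$. The second moment of the limit is
$$V_\infty+\frac{1-\pi}\pi+\frac{4\pi(1-\pi)\nu\gamma\varphi(1)}{s^2}\,H.$$
By Fatou's lemma, this is a lower bound for $\liminf_n n\bar{\mathbb E}(\hat\mu_1^{\rm cf}(\hat p^{\rm M})-\mu_1)^2$. Choose $H$ so that the last term exceeds $H_0$.

*Growing dimension.* MO also require $k_p\to\infty$. Add $m$ independent random signs to both covariate sets. For each fixed $m$, the preceding limits and bounds hold with the same constants. They therefore hold along some sequence $m_n\to\infty$, which we may take to satisfy $m_n^2\log m_n=o(n)$. This gives the rate condition of MO. Their moment and eigenvalue conditions hold because all variables are uniformly bounded, the covariates are uncorrelated with variances $1$ or $\nu$, and $\bar{\mathbb E}r_p^2\to1$. ∎

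### A.5. Proof of Theorem 4

*Construction.* Write $r=r_n$. Since $\log M=o(n)$, Hoeffding's inequality and a union bound give vectors $x_1,\dots,x_M\in\{\pm1\}^n$ with
$$|x_p'\mathbf 1|\le n/2,\qquad|x_p'x_{p'}|\le n/2\quad(p\ne p').$$
Candidate $p$ uses an intercept and $x_p$, with $\Lambda=0$ and $\kappa=\pi_\wedge/2$. A set is regular exactly when it contains at least a fraction $\kappa$ of each sign group of $x_p$. Each group has at least $n/4$ units, so $q_p\le2e^{-cn}$. Theorem 1(ii) gives $K\le C$ and $d_p\le C$.

Put $s^2=r/n$ and $a^2=\log M/(4n)$, both of which tend to zero. For $\mu\in[-1,1]$, $j\le M$ and $u\in\{\pm s\}^n$, let
$$Y_i(t)=(t-\pi)\mu+h_i+e_i,\qquad h=ax_j+u,\qquad e\sim N(0,I_n).$$
Then $\tau=\mu$, $\sigma=1$ and $b\le C$. Give $(\mu,j,u)$ a product prior, with $j$ and $u$ uniform and with density $\frac{15}{16}(1-\mu^2)^2$ for $\mu$. This density has Fisher information $10$.

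*Risk of the candidates.* Let $g^0_{it}=(t-\pi)\mu+ax_{ji}$. By (3),
$$R_p=\Big\|(L-F_p)g^0+\sum_iu_i(U_i-a_{pi})\Big\|^2+d_p.$$
Its mean over $u$ is
$$\bar R_p=\|(L-F_p)g^0\|^2+s^2(\varpi n+d_p)+d_p\ge\varpi r.$$
By (10), $\bar R_j=\varpi r+O(1)$ uniformly.

Since $u_i^2$ is constant, $R_p-\bar R_p$ is a linear form plus an off-diagonal quadratic form in $u$. Lemma 1(a) applies with $\|A\|\le C$ and $w^2\le Cs^2\bar R_p$. Taking $\lambda=\pm c/s^2$ shows that $|R_p-\bar R_p|>\bar R_p/2$ has prior probability at most $2e^{-c\bar R_p/s^2}\le2e^{-cn}$.

Let $\mathcal P_n$ consist of the distributions for which this deviation occurs for no $p$. Its prior probability is at least $1-2Me^{-cn}$, and $\varpi r/2\le R_*\le2\varpi r$ on it for large $n$. The prior mean of $R_*$ is at most $\varpi r+O(1)$.

*Risk of an arbitrary estimator.* Let $W=h+e$ and $\mathcal E=\mathbb E\|h-\mathbb E[h\mid W]\|^2$, where expectations now include the prior. The data are $T$ and $Y_i=(T_i-\pi)\mu+W_i$, with $W$ independent of $T$.

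After integrating out $(j,u)$, the score for $\mu$ is $\sum_i(T_i-\pi)\mathbb E[e_i\mid W]$. The Fisher information is therefore
$$\varpi^{-1}\,\mathbb E\|\mathbb E[e\mid W]\|^2=(n-\mathcal E)/\varpi.$$
The last equality is the identity of Brown (1971).

The van Trees inequality (Gill and Levit, 1995) applies to a smooth model and a smooth prior density vanishing at its endpoints. It bounds the Bayes MSE below by the reciprocal of the sum of the model and prior informations. Since $n^2\mathbb E(\hat\tau^\circ-\tau)^2=\varpi n$, the prior mean of $R(\tilde\tau)$ is at least
$$\frac{\varpi n^2}{n-\mathcal E+10\varpi}-\varpi n\ge\varpi(\mathcal E-10\varpi).\tag{17}$$

*Lower bound for $\mathcal E$.* We have, coordinatewise,
$$\hat h_j(W):=\mathbb E[h\mid W,j]=ax_j+s\tanh\{s(W-ax_j)\},$$
and
$$\mathcal E=\mathbb E\|h-\hat h_j\|^2+\mathbb E\|\hat h_j-\mathbb E[h\mid W]\|^2.$$
Since $|\tanh x|\le|x|$, the first term is at least $r(1-2s^2)$.

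For the second term, the map $x\mapsto x+s\tanh\{s(W_i-x)\}$ has slope at least $1-s^2$. So, for every $W$, the points $\hat h_1(W),\dots,\hat h_M(W)$ are at least $(1-s^2)a\sqrt n$ apart. The mutual information between $j$ and $W$ is at most $a^2n/2=(\log M)/8$. By Fano's inequality, any guess of $j$ from $W$ is wrong with probability at least $1/2$ for large $n$.

Apply this to the index of the point nearest to $\mathbb E[h\mid W]$. The second term is then at least $(1-s^2)^2a^2n/8$. Hence
$$\mathcal E\ge r\{1+\omega/32-o(1)\}.$$

*Conclusion.* Truncating $\tilde\tau$ to $[-1,1]$ does not increase its risk and ensures $R(\tilde\tau)\le4n^2$. The complement of $\mathcal P_n$ then contributes at most $o(1)$ to the prior mean of $R(\tilde\tau)$. By (17), the prior integral of $R(\tilde\tau)$ over $\mathcal P_n$ is at least $\varpi r\{1+\omega/32-o(1)\}$. That of $R_*$ is at most $\varpi r\{1+o(1)\}$. The supremum of the ratio is at least the ratio of these integrals. ∎

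## References

Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1.

Balzer, L. B., M. J. van der Laan, M. L. Petersen and the SEARCH Collaboration (2016). Adaptive pre-specification in randomized trials with and without pair-matching. *Statistics in Medicine* 35.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42.

Chiang, H. D., Y. Matsushita and T. Otsu (2023). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

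Donald, S. G. and W. K. Newey (2001). Choosing the number of instruments. *Econometrica* 69.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Horvitz, D. G. and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47.

Kelley, A. and S. Wager (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics* 22.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

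Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics* 15.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics* 7.

Lu, X., F. Yang and Y. Wang (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Matsushita, Y. and T. Otsu. Optimal covariate selection and higher-order accurate inference for randomized experiments. STICERD Econometrics Paper 642, London School of Economics.

Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

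Rothenhäusler, D. (2021). Model selection for estimation of causal parameters. arXiv:2008.12892.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Van Lancker, K., I. Díaz and S. Vansteelandt (2024). Automated, efficient and model-free inference for randomized clinical trials via data-driven covariate adjustment. arXiv:2404.11150.

Wager, S., W. Du, J. Taylor and R. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences* 113.

Wu, E. and J. A. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.

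Zhao, S., X. Wang, L. Liu and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
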